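# Language Flows Provably Learn Their Own Token Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based language models learn their token embeddings from token-level supervision, because embeddings trained on the flow matching loss collapse. We prove that this supervision is unnecessary. Suppose the regression target is detached from the computation graph. Then, at the optimal data predictor, the mean squared error loss gives the embeddings exactly the gradient of a cross-entropy (CE) loss with an ideal decoder over whole sequences. This identity holds for every distribution of token sequences and every encoder.

We then show that the resulting nonconvex training dynamics are nearly globally optimal. Fix a noise weighting, and reveal a small fixed fraction of random tokens as a prompt. For every data distribution and every sequence length, noisy gradient flow learns $d$-dimensional embeddings of $V$ tokens whose CE per token is within $O(\log V/d)$ of the best value in any dimension. For the loss of ConvergeFlow, without prompts and under a bound on token correlations, we obtain the approximation ratio $1-O(\log V/d)$, which is optimal in order. Without detaching, the same dynamics collapse. The guarantees are non-asymptotic and tolerate $L^2$ errors in the data predictor.

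## 1 Introduction

A continuous diffusion or flow-based language model (LM) replaces each token by a vector, corrupts the vectors with Gaussian noise, and learns to undo the corruption. It has two components: a data predictor, and the embedding table on which the predictor acts. Flow matching (FM) trains the predictor with a mean squared error (MSE) loss. The table is usually trained with a token-level loss such as cross entropy (CE), or taken from a model that was (X. L. Li et al., 2022; Dieleman et al., 2022; Gulrajani and Hashimoto, 2023; Chen et al., 2026; Hu et al., 2026).

ConvergeFlow (N. Li et al., 2026) removes CE from most of this pipeline. Its predictor is a convex combination of token embeddings, it is trained by MSE alone, and its output is decoded by nearest neighbors. Its table, however, is a frozen copy of one trained with CE. The authors leave open whether a fully continuous objective can learn the table together with the predictor.

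The obstacle is that the table defines the regression target. If all tokens share one embedding, the MSE is zero under every weighting of the noise levels. This leads to the following question:

> *Can a flow-based LM learn its embeddings from the MSE loss alone, and can they be as informative as the best embeddings that CE could select?*

### 1.1 Contributions

We answer both parts affirmatively. The method is to stop the gradient through the regression target, so that the table is updated only through the noisy input. Wang and Zhang (2025) used this device empirically for image latents. We identify the objective that it optimizes and prove that training nearly reaches the global optimum.

- *MSE with a detached target is CE training.* For each weighting of CE over noise levels, we give an explicit weighting of MSE with the same embedding gradient (Theorem 1). The CE is that of the optimal decoder over all $V^L$ sequences, which never has to be built. For the ConvergeFlow loss, detaching the target exactly reverses the gradient; see Table 1.

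- *Near-optimal embeddings for arbitrary data.* With short random prompts, noisy gradient flow comes within $O(\log V/d)$ per token of the smallest CE attained by any table in any dimension (Theorem 2). The training time is polynomial. Nothing is assumed about the data distribution or the sequence length.

- *A sharp guarantee for the ConvergeFlow loss.* Without prompts, the approximation ratio is $1-O(\kappa\log V/d)$, where $\kappa\le L$ measures token correlations (Theorem 3). At the learned table, the embedding-space MSE also bounds the token-level squared loss. The dependence on $V$ and $d$ cannot be improved (Proposition 3).

To our knowledge, these are the first guarantees for learning the embeddings of a diffusion or flow-based LM from a purely continuous loss. As in the theory of diffusion samplers, the accuracy of the predictor enters as a parameter. Only its $L^2$ error is needed (Proposition 1).

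**Table 1.** Three ways to differentiate the same FM loss with respect to the table. Here $r$ is the ratio of signal to noise amplitude.

| Gradient | Equivalent weight on CE at level $r$ | Outcome |
|---|---|---|
| Nothing detached | $-r^{-2}$ | collapse (Proposition 2) |
| Velocity target detached | $\frac{1-r}{1+r}\,r^{-2}$ | wrong sign at low noise |
| Data target detached | $+r^{-2}$ | near-optimal table (Theorem 3) |

### 1.2 Related work

**Embeddings in continuous LMs.** Dieleman et al. (2022) observed collapse under regression and trained with CE instead. Plaid adds a reconstruction term to a likelihood-weighted MSE (Gulrajani and Hashimoto, 2023). Davis et al. (2026) argue informally that CE repels confusable embeddings while MSE attracts them. They also report that CE-trained tables behave much like one-hot codes.

**Stop-gradient training.** Detached targets are common in self-supervised learning (Grill et al., 2020), and have been analyzed for linear predictors (Tian et al., 2021; Tang et al., 2023). The closest work is Wang and Zhang (2025). They found that end-to-end latent diffusion still collapses with a detached velocity target, but not with a detached clean target. They retain a reconstruction loss, use a different weighting, and explain the effect by a rank heuristic.

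**Information in Gaussian channels.** We use the I-MMSE relation (Guo et al., 2005) and the first two derivatives of mutual information (Palomar and Verdú, 2006; Payaró and Palomar, 2009). We also use its concavity in the Gram matrix (Lamarca, 2009; Reeves et al., 2018). The first derivative underlies entropy regularizers built from a denoiser's output (Lim et al., 2020; Kappiyath et al., 2026; Marouani et al., 2026). Theorem 1 shows that ordinary backpropagation through the denoiser's input already produces this gradient, once it is summed over noise levels.

**Low-rank optimization.** Testing a Hessian in random directions built from a competing solution is the method of Mei et al. (2017) for low-rank semidefinite programs; see also Markdahl et al. (2018) and McRae and Boumal (2024). The objective in such a program is linear in the Gram matrix. Ours is concave, and its curvature has the unfavorable sign. We control the curvature with the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), or with a stopping-time refinement of an entropy estimate from stochastic localization (Eldan, 2020). Our time-averaged analysis of training is in the spirit of Balasubramanian et al. (2022), and uses the Feynman–Kac bound as in Wu (2000).

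## 2 Background

### 2.1 Flow matching on token embeddings

Let $X=(X_1,\dots,X_L)$ have an arbitrary distribution $p$ on $[V]^L$, with $V\ge2$. A *table* is a matrix with $V$ rows of unit norm. The tables in dimension $d\ge 2$ form the manifold $\mathcal M=(\mathbb S^{d-1})^V$. For $E\in\mathcal M$ with rows $e_j$, the embedded sequence is $x_\star=x_\star(E)=[e_{X_1},\dots,e_{X_L}]^\top$.

FM uses the path $x_t=tx_\star+(1-t)z$, with $z$ standard Gaussian. We index it by $r=t/(1-t)$ and write
$$y_r=\frac{x_t}{1-t}=r x_\star+z .$$
The predictor may also receive a *prompt* $c$. This is a finite-valued random variable such that $(X,c)$ is independent of $z$ and has a law that does not depend on $E$. The prompt may be empty.

The table enters the loss twice, in the target and in the input. To separate these roles, define
$$\ell_r(E_1,E_2;\mu)=\mathbb E\,\big\|x_\star(E_1)-\mu\big(r x_\star(E_2)+z,\,r,\,c\big)\big\|_{\mathrm F}^2 .$$
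The FM objective with weight $\omega$ is $\int_0^\infty\omega(r)\,\ell_r(E,E;\mu)\,\mathrm dr$. Over predictors, it is minimized by $\mu_E(y,r,c)=\mathbb E[x_\star\mid y_r=y,c]$.

ConvergeFlow weights the MSE by $(1+r)^2\,\mathrm dt=\mathrm dr$, so its loss has $\omega\equiv1$. Its predictor has the form
$$\mu_\theta^{(i)}=\sum_j w^{(i)}_\theta(j)\,e_j,\qquad w_\theta^{(i)}(j)\propto f_\theta^{(i)}(j\mid y,r,c)\,\exp\big(-\tfrac12\|y^{(i)}-re_j\|_2^2\big), \tag{1}$$
where $f_\theta^{(i)}$ is a learned probability vector.

### 2.2 Measures of embedding quality

Logarithms are natural. Write
$$H_r(E)=H(X\mid y_r,c),\qquad I_r(E)=I(X;y_r\mid c)=H(X\mid c)-H_r(E).$$
Thus $H_r(E)$ is the smallest CE of any decoder that predicts the whole sequence from $(y_r,c)$.

With the empty prompt, let $F(E)$ be the optimal value of the ConvergeFlow loss. The I-MMSE relation $\partial_rI_r=r\,\ell_r(E,E;\mu_E)$ and integration by parts give
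$$F(E):=\int_0^\infty \ell_r(E,E;\mu_E)\,\mathrm dr=\int_0^\infty \frac{I_r(E)}{r^2}\,\mathrm dr\le L\sqrt{2\log V}. \tag{2}$$
The inequality uses $I_r\le L\min\{r^2/2,\log V\}$. A more informative table therefore has a *larger* value of $F$.

Let $w_r^{(i)}$ be the true posterior of $X_i$, and let $\delta_j$ be the one-hot vector of token $j$. The token-level counterpart of $F$ is
$$F_{\mathsf{tok}}(E)=\int_0^\infty\sum_{i=1}^L\mathbb E\,\|\delta_{X_i}-w_r^{(i)}\|_2^2\,\mathrm dr .$$
It is infinite as soon as two sequences in the support of $p$ have the same embedding. All these quantities are defined for tables of any dimension.

## 3 Flow matching with a detached target

### 3.1 Equivalence with cross entropy

The predictor is trained as usual. For the table, we compare the detached and the full gradient:
$$g_{\mathsf{sg}}(E)=\int_0^\infty\omega(r)\,\nabla_{E_2}\ell_r\,\mathrm dr,\qquad g_{\mathsf{full}}(E)=\int_0^\infty\omega(r)\,(\nabla_{E_1}+\nabla_{E_2})\ell_r\,\mathrm dr .$$
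Both are evaluated at $E_1=E_2=E$ with $\mu=\mu_E$ held fixed. A predictor such as (1) also reads $E$ internally. This contributes no gradient at $\mu_E$, because the residual $x_\star-\mu_E$ is orthogonal to every function of $(y_r,c)$.

**Theorem 1 (Detached MSE is CE).** *Let $\nu$ be a measure on $(0,\infty)$ for which*
$$\omega(r)=\frac1r\int_{(0,r]}u^2\,\nu(\mathrm du) \tag{3}$$
*is finite and grows at most polynomially as $r\to\infty$. Then, for every data distribution and every table,*
$$g_{\mathsf{sg}}(E)=\int\nabla H_r(E)\,\nu(\mathrm dr).$$
*For the ConvergeFlow loss $\omega\equiv1$,*
$$g_{\mathsf{sg}}(E)=\int_0^\infty\nabla H_r(E)\,\frac{\mathrm dr}{r^2}=-g_{\mathsf{full}}(E).$$
*The same identities hold for the parameters of any differentiable encoder $X\mapsto x_\star$.*

The proof is in Appendix A.2. As an example, CE at a single level $r_0$ corresponds to $\omega(r)=(r_0^2/r)\,\mathbb 1\{r\ge r_0\}$. This is the plain MSE, weighted uniformly in $\log r$ above $r_0$.

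The choice of target matters. If the same FM loss is written as velocity regression and $x_\star-z$ is detached, the table receives
$$\int_0^\infty\frac{1-r}{1+r}\,\nabla H_r(E)\,\frac{\mathrm dr}{r^2}. \tag{4}$$
The weight is negative for all $r>1$, which accords with the collapse observed by Wang and Zhang (2025).

### 3.2 Convergence theory

Theorem 1 identifies the objective, but this objective is not convex in $E$, and typically $d\ll V$. We now analyze the training dynamics.

**Training dynamics.** Let $P_j=\mathrm{Id}-e_je_j^\top$, and let $\Pi$ apply $P_j$ to row $j$. Start from a uniformly random $E_0\in\mathcal M$ and run the noisy gradient flow
$$\mathrm de_j=-\widehat g_{\tau,j}\,\mathrm d\tau-\beta(d-1)e_j\,\mathrm d\tau+\sqrt{2\beta}\,P_j\,\mathrm dW_{\tau,j},\qquad j\in[V]. \tag{5}$$
The last two terms form a Brownian motion on the sphere, at a temperature $\beta>0$ that may be arbitrarily small. The drift $\widehat g_\tau$ is the gradient supplied by the current predictor. It may be any bounded, progressively measurable process tangent to $\mathcal M$. The output is $\widehat E=E_\tau$ at an independent uniform time $\tau\in[0,T]$.

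Define the gradient error and the optimization remainder by
$$\varepsilon^2=\frac1T\int_0^T\mathbb E\,\|\widehat g_\tau-\Pi g_{\mathsf{sg}}(E_\tau)\|_{\mathrm F}^2\,\mathrm d\tau,\qquad \mathcal R=\frac{4L(1+\log V)/T+\varepsilon^2}{2\beta(d-1)}+\frac{\beta(d-1)V}{2}. \tag{6}$$
For the best $\beta$, one has $\mathcal R=\sqrt{V\,(4L(1+\log V)/T+\varepsilon^2)}$. Polynomial training time and inverse-polynomial gradient error therefore make $\mathcal R$ negligible.

Backpropagation passes through the Jacobian of the predictor. Even so, no assumption on the accuracy of that Jacobian is needed.

**Proposition 1.** *Let $\mu_\theta$ be $C^1$ in $y$, with rows of norm at most one and derivatives of polynomial growth. Let $g_\theta$ be the detached gradient computed with $\mu_\theta$ in place of $\mu_E$. Then*
$$\|g_\theta(E)-g_{\mathsf{sg}}(E)\|_{\mathrm F}\le4L\int_0^\infty r\,\omega(r)\,\big(\mathbb E\|\mu_\theta(y_r,r,c)-\mu_E(y_r,r,c)\|_{\mathrm F}^2\big)^{1/2}\,\mathrm dr .$$
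*For the parameterization (1) with $f_\theta$ bounded away from zero, the right side is finite for every weight in Theorem 1.*

**Arbitrary data.** Fix $\rho\in(0,1]$ and let $K=\lceil\rho L\rceil$. A *random $\rho$-prompt* is generated as follows. Draw $N$ uniformly from $\{0,\dots,K-1\}$, draw $N$ positions uniformly with replacement, and reveal these positions and their tokens. Fewer than $\rho L$ tokens are revealed. The prompt is only a conditioning input, and no gradient passes through it.

**Theorem 2 (Near-optimal embeddings for every distribution).** *Let $\nu$ be a probability measure on $(0,\infty)$ with $\nu_4=\int r^4\,\nu(\mathrm dr)<\infty$. Run (5) with the weight (3) and random $\rho$-prompts. Let $\mathcal C(E)=\int H_r(E)\,\nu(\mathrm dr)$, and let $\mathcal C^\star$ be its infimum over tables of all dimensions. Then, for every $p$, $L$, $V$ and $d\ge2$,*
$$\frac{\mathbb E\,\mathcal C(\widehat E)-\mathcal C^\star}{L}\le\frac{2\log V}{d-1}\Big(1+\frac{\nu_4}{\rho}\Big)+\frac{V\mathcal R}{2L}.$$
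*Every local minimizer of $\mathcal C$ on $\mathcal M$ satisfies the same bound with $\mathcal R=0$.*

The proof is in Appendix A.3. The benchmark includes the one-hot table and every table that CE training could produce. The prompts can be removed from the conclusion at a small cost.

**Corollary 1.** *Let $r_0^2=4\log(Vd)$ and suppose $d\ge r_0^4$. Take $\nu$ to be the point mass at $r_0$ and $\rho=r_0^2/\sqrt d$. Then the learned table satisfies, for a universal constant $C$,*
$$\frac1L\,\mathbb E\,H(X\mid y_{r_0})\le\frac{C\log^2(Vd)}{\sqrt d}+\frac{V\mathcal R}{2L}.$$

**The ConvergeFlow loss.** We next take $\omega\equiv1$ and no prompt. Arbitrarily small noise levels now carry weight in the CE, so the objective is sensitive to tokens that are arbitrarily close.

Let $\kappa\ge1$ be the smallest constant such that
$$\mathrm{Var}_q\Big(\sum_i\phi_i(X_i)\Big)\le\kappa\sum_i\mathrm{Var}_q\big(\phi_i(X_i)\big)$$
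for all functions $\phi_i$ and all tilts $q(x)\propto p(x)\exp(\sum_ih_i(x_i))$. This is a form of spectral independence (Anari et al., 2020). By Cauchy–Schwarz, $\kappa\le L$ always. For independent blocks, $\kappa$ is at most the block length.

For a hidden Markov model whose transition probabilities lie within a factor $a$ of a fixed distribution, $\kappa\le4a^2$ at every length. Indeed, each tilted chain has Doeblin constant $a^{-2}$, so correlations at lag $n$ are at most $(1-a^{-2})^{n/2}$.

**Theorem 3 (Learning with the ConvergeFlow loss).** *Run (5) with $\omega\equiv1$ and the empty prompt. Let $F^\star$ be the supremum of $F$ over tables of all dimensions. If*
$$\eta:=\frac{4\kappa(2+\log V)}{d-1}\le\frac12,$$
*then*
$$\mathbb E\,F(\widehat E)\ge(1-2\eta)F^\star-V\mathcal R, \tag{7}$$
$$\mathbb E\,F_{\mathsf{tok}}(\widehat E)\le\frac{\mathbb E\,F(\widehat E)+\mathcal R}{1-\eta}. \tag{8}$$

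The proof is in Appendix A.4. Inequality (7) is not inherited from the initialization. Already for $V=2$, orthogonal rows attain only $F^\star/\sqrt2$.

Inequality (8) rules out partial collapse. At the learned table, the MSE essentially bounds a token-level loss that training never evaluates. In particular, nearest-neighbor decoding works. Let $\delta(E)=\min_{j\ne l}\|e_j-e_l\|_2$ and
$$\chi=\min_{j\ne l}\sum_i\mathbb E\min\big\{p(X_i=j\mid X_{-i}),\,p(X_i=l\mid X_{-i})\big\}.$$

**Corollary 2.** *In the setting of Theorem 3, if $\chi>0$, then*
$$\mathbb E\big[1/\delta(\widehat E)\big]\le2\big(L\sqrt{2\log V}+\mathcal R\big)/\chi .$$
*Run the exact generative flow for $\widehat E$ up to level $r$ and round to nearest neighbors. The output law is within total variation $LV\exp(-r^2\delta(\widehat E)^2/8)$ of $p$.*

### 3.3 Collapse without detaching, and sharpness

The noise in (5) is not what prevents collapse. With the same noise and the full gradient, all sequences merge.

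**Proposition 2.** *Let $d\ge4$ and $\omega\equiv1$, with the empty prompt. Run (5) with $g_{\mathsf{full}}$ in place of $g_{\mathsf{sg}}$ in (6). For every $p$, the embeddings $x_\star,x_\star'$ of two independent sequences under $\widehat E$ satisfy*
$$\mathbb E\,\|x_\star-x_\star'\|_{\mathrm F}\le8V\mathcal R .$$

The dependence on the dimension in Theorem 3 is unavoidable for any training method.

**Proposition 3.** *Let $L=1$ and let $p$ be uniform, so that $\kappa=1$. The following hold for every $E\in\mathcal M$.*

*(a) If $\frac12\log V\le d\le\frac1{144}\sqrt V\log V$, then $F(E)\le\big(1-\frac{\log V}{288\,d}\big)F^\star$.*

*(b) If $V\ge16$, then $F_{\mathsf{tok}}(E)\ge\frac1\pi\sqrt{V^{1/(2d)}-1}\;F(E)$.*

Part (a) matches (7) up to a constant. By part (b), a bound of the form (8) requires $d\gtrsim\log V$.

## 4 Discussion

The MSE loss contains the full CE signal for the embeddings, and detaching the target recovers it. The table of a flow-based LM can therefore be learned without a token-level loss.

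Three limitations remain. First, we analyze continuous-time training and treat the accuracy of the predictor as given. We do not prove that a Transformer attains that accuracy. Second, we do not know whether a length-independent guarantee holds with neither prompts nor a bound on $\kappa$. Third, our notion of optimality is informativeness. Davis et al. (2026) report that widely spread embeddings need not give the best samples with a finite network, and we have run no experiments on this question. Theorem 1 does provide a way to choose the noise levels at which the table is made informative.

## A Proof of theorems and propositions

### A.1 Derivatives of the Gaussian channel

The two lemmas below are known (see Section 1.2). We prove them in the form we need. With a prompt, they are applied conditionally on $c$ and then averaged.

Let $A,B$ be $\mathbb R^n$-valued functions of $X$, and let $y=r(A+hB)+z$. For functions $P,Q$ of $X$, write $\widehat P=\mathbb E[P\mid y]$, $\bar P=P-\widehat P$ and $C_{PQ}=\mathbb E[\bar P\bar Q^\top\mid y]$. A prime on a random variable denotes a conditionally independent copy given $y$.

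Since $X$ takes finitely many values, all integrands below and their derivatives grow at most polynomially in $z$. We may therefore differentiate under expectations.

**Lemma 1.** *At $h=0$, for scalar $P,Q$,*
$$\partial_hI(X;y)=r^2\,\mathbb E\,\mathrm{Tr}\,C_{AB}, \tag{9}$$
$$\partial_h\,\mathbb E\,C_{PQ}=-r^2\,\mathbb E\,[C_{PA}C_{BQ}+C_{PB}C_{AQ}], \tag{10}$$
$$\partial_h^2I(X;y)=r^2\,\mathbb E\,\mathrm{Tr}\,C_{BB}-r^4\,\mathbb E\,q(B), \tag{11}$$
*where $q(B)=\mathrm{Tr}(C_{AA}C_{BB})+\mathrm{Tr}(C_{AB}^2)$ satisfies $0\le q(B)\le2\,\mathrm{Tr}(C_{AA}C_{BB})$.*

*Proof.* Let $p_h$ be the density of $y$. Up to a constant, $I(X;y)=-\mathbb E\log p_h(r(A+hB)+z)$. The derivative in the subscript $h$ has mean zero, and $\nabla\log p_0(y)=r\widehat A-y$. Hence
$$\partial_hI=r\,\mathbb E\langle y-r\widehat A,B\rangle=r^2\,\mathbb E\langle\bar A,B\rangle,$$
which is (9).

Next differentiate $\mathbb E(P-\widehat P(y))^2$. The change of the function $\widehat P$ contributes zero, by orthogonality. Since $\nabla\widehat P=rC_{AP}$, the change of its argument contributes
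$$-2r^2\,\mathbb E[\bar P\,C_{PA}B]=-2r^2\,\mathbb E[C_{PA}C_{BP}].$$
Polarization gives (10). For general $h$, (9) reads $\partial_hI=r^2\,\mathbb E\,\mathrm{Tr}\,C_{A+hB,B}$. Differentiating this with (10) gives (11).

Finally, let $\xi_1=\langle\bar A,\bar B'\rangle$ and $\xi_2=\langle\bar A',\bar B\rangle$. Given $y$, both have second moment $\mathrm{Tr}(C_{AA}C_{BB})$, and their product has mean $\mathrm{Tr}(C_{AB}^2)$. Cauchy–Schwarz gives the bounds on $q$. ∎

Taking $B=A$ replaces $r$ by $r(1+h)$. Thus (9) contains the I-MMSE relation, and (10) shows that $\mathbb E\,\mathrm{Tr}\,C_{AA}$ is nonincreasing in $r$.

**Lemma 2.** *Let $G$ be any vector-valued function of $X$. Let $\psi(h)$ be the mutual information between $X$ and the observation $r(\sqrt{1-h}\,A,\sqrt h\,G)+z$. Then $\psi$ is concave on $[0,1]$, and*
$$\psi(1)-\psi(0)\le\tfrac{r^2}2\,\mathbb E\,[\mathrm{Tr}\,C_{GG}-\mathrm{Tr}\,C_{AA}],$$
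*where the covariances are conditional on $rA+z$.*

*Proof.* For $0<h<1$, (9) gives $\psi'(h)=\frac{r^2}2\mathbb E[\mathrm{Tr}\,C_{GG}-\mathrm{Tr}\,C_{AA}]$, with covariances taken in the channel at $h$. This expression is continuous at $h=0$. By (10),
$$\partial_h\mathbb E\,C_{PP}=r^2\,\mathbb E\big[\|C_{PA}\|^2-\|C_{PG}\|^2\big].$$
Therefore
$$\psi''(h)=-\tfrac{r^4}2\,\mathbb E\big[\|C_{AA}\|_{\mathrm F}^2-2\|C_{AG}\|_{\mathrm F}^2+\|C_{GG}\|_{\mathrm F}^2\big]=-\tfrac{r^4}2\,\mathbb E\big(\langle\bar A,\bar A'\rangle-\langle\bar G,\bar G'\rangle\big)^2\le0 .$$
The stated inequality is the tangent bound at $h=0$. ∎

### A.2 Proof of Theorem 1

Let $A=x_\star$, and let $B$ be its derivative along an arbitrary direction in the table or the encoder parameters. Put $m(r)=\mathbb E\,\mathrm{Tr}\,C_{AB}$. We compute three directional derivatives at level $r$.

- By (9), the derivative of $H_r$ is $-r^2m(r)$.
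- The derivative of $\ell_r$ through the target is $2\,\mathbb E\langle\bar A,B\rangle=2m(r)$.
- Since $\nabla\mu_E=rC_{AA}$, the derivative of $\ell_r$ through the input is
$$-2r^2\,\mathbb E[\bar A^\top C_{AA}B]=-2r^2\,\mathbb E\,\mathrm{Tr}(C_{AA}C_{AB})=r\,m'(r).$$

The last equality is (10) for a perturbation in the direction $A$, applied to $(P,Q)=(A_k,B_k)$ and summed over $k$.

Because $A$ takes finitely many values, rounding $y/r$ to the nearest value shows that $\mathbb E\,\mathrm{Tr}\,C_{AA}$ has a Gaussian tail in $r$. Hence so do $m$ and $m'$. By (3) and Fubini's theorem,
$$\int_0^\infty\omega(r)\,r\,m'(r)\,\mathrm dr=\int u^2\int_u^\infty m'(r)\,\mathrm dr\,\nu(\mathrm du)=-\int u^2m(u)\,\nu(\mathrm du).$$
This is the first claim.

The measure $\nu(\mathrm du)=u^{-2}\mathrm du$ gives $\omega\equiv1$. The detached derivative is then $-\int m$, and the full derivative is $2\int m-\int m=\int m$. This is the second claim. ∎

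To obtain (4), note that the optimal velocity is $(\mu_E-x_t)/(1-t)$. The velocity residual equals
$$(1-t)^{-1}\big[(1-t)\,x_\star(E_1)+t\,x_\star(E_2)-\mu_E\big].$$
Its squared norm, integrated over $t$, has $E_2$-derivative $\int(2tm+rm')\,\mathrm dr=\int(2t-1)m\,\mathrm dr$. Substituting $2t-1=\frac{r-1}{r+1}$ gives (4).

### A.3 Proof of Theorem 2 and Corollary 1

The proof has four steps. Steps 1 and 2 hold for any prompt and are reused later.

**Step 1: A second-order operator built from a competitor.** Fix a table $U\in\mathbb R^{V\times D}$ with rows $u_j$. Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. For $a\in[D]$ and $k\in[d]$, let $\Xi^{ak}$ be the tangent vector field on $\mathcal M$ with rows $\Xi^{ak}_j=u_{ja}P_jb_k$. Define
$$\mathcal A_Uf=\sum_{a,k}\Xi^{ak}(\Xi^{ak}f).$$

The derivative of $P_jb_k$ along itself is $-\langle e_j,b_k\rangle P_jb_k-\|P_jb_k\|^2e_j$. Its sum over $k$ is $-(d-1)e_j$. Since $\|u_j\|=1$, it follows that, in terms of Euclidean derivatives,
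$$\mathcal A_Uf=\sum_{a,k}\nabla^2f[\Xi^{ak},\Xi^{ak}]-(d-1)\langle\nabla f,E\rangle. \tag{12}$$

All posteriors below are taken under the current table $E$, with $A=x_\star(E)$. Put $\gamma_{jl}(r)=\sum_i\mathbb E[w_r^{(i)}(j)\,w_r^{(i)}(l)]$. For any matrix $Z$ with rows $Z_1,\dots,Z_V$,
$$m_Z(r):=\sum_i\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(Z_{X_i}\mid y_r,c)=\sum_{j<l}\gamma_{jl}(r)\,\|Z_j-Z_l\|^2. \tag{13}$$
Using $\mathrm{Tr}(P_jP_l)=d-2+\langle e_j,e_l\rangle^2$, we find
$$\sum_{a,k}\|\Xi_j^{ak}-\Xi_l^{ak}\|^2=(d-1)\|u_j-u_l\|^2+\langle u_j,u_l\rangle\big(1+\langle e_j,e_l\rangle\big)\|e_j-e_l\|^2 .$$
Let $B^{ak}=(\Xi^{ak}_{X_i})_{i\le L}$ and $Q=\sum_{a,k}q(B^{ak})$. Combining (9) and (11)–(13) gives
$$r^{-2}\mathcal A_UI_r=(d-1)(m_U-m_E)+\zeta_U-r^2\,\mathbb E\,Q. \tag{14}$$
Here $|\zeta_U|\le2m_E$, and $\zeta_U=0$ if the rows of $U$ are orthogonal.

By Lemma 1,
$$0\le Q\le2\,\mathrm{Tr}(C_{AA}\Gamma),\qquad\Gamma:=\sum_{a,k}C_{B^{ak}B^{ak}}\succeq0. \tag{15}$$
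Let $D_{ii'}(j,l)$ be the posterior covariance of $\mathbb 1\{X_i=j\}$ and $\mathbb 1\{X_{i'}=l\}$. The $d\times d$ blocks of the two matrices in (15) are
$$(C_{AA})_{ii'}=\sum_{j,l}D_{ii'}(j,l)\,e_je_l^\top,\qquad\Gamma_{ii'}=\sum_{j,l}D_{ii'}(j,l)\,\langle u_j,u_l\rangle P_jP_l. \tag{16}$$

**Step 2: Training keeps $\mathcal A_Uf$ small on average.** In this step, $\nabla$, $\mathrm{div}$ and $\Delta$ are intrinsic to $\mathcal M$.

**Lemma 3.** *Let $f\in C^2(\mathcal M)$ satisfy $\max f-\min f\le L(1+\log V)$. Let $\mathcal R_f$ be given by (6) with $\varepsilon^2$ replaced by*
$$\varepsilon_f^2=\frac1T\int_0^T\mathbb E\|\widehat g_\tau+\nabla f(E_\tau)\|_{\mathrm F}^2\,\mathrm d\tau .$$
*Then $\mathbb E\,\mathcal A_Uf(\widehat E)\le(d-1)\,\|U\|_{\mathrm{op}}^2\,\mathcal R_f$.*

*Proof.* Let $\lambda=\|U\|_{\mathrm{op}}^2$, and let $\sigma$ be the probability measure on $\mathcal M$ with density proportional to $\exp(f/\beta)$. For a smooth function $h$ and a smooth tangent field $\Xi$, integration by parts gives
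$$\int h^2\,\Xi(\Xi f)\,\mathrm d\sigma=-\int\Big[(h\,\Xi f)(2\,\Xi h+h\,\mathrm{div}\,\Xi)+\frac{(h\,\Xi f)^2}\beta\Big]\mathrm d\sigma .$$
Completing the square, the right side is at most
$$\frac\beta4\int(2\,\Xi h+h\,\mathrm{div}\,\Xi)^2\,\mathrm d\sigma\le\int\Big[2\beta(\Xi h)^2+\frac\beta2h^2(\mathrm{div}\,\Xi)^2\Big]\mathrm d\sigma .$$
For our fields, $\Xi^{ak}h=(U^\top\nabla h)_{ak}$ and $\mathrm{div}\,\Xi^{ak}=-(d-1)(U^\top E)_{ak}$. Sum over $a,k$ and use $\|E\|_{\mathrm F}^2=V$. With $\Phi=\mathcal A_Uf/(2\lambda)$, we obtain
$$\int\Phi h^2\,\mathrm d\sigma-\beta\int\|\nabla h\|^2\,\mathrm d\sigma\le\Lambda\int h^2\,\mathrm d\sigma,\qquad\Lambda:=\frac{\beta(d-1)^2V}4 .$$

The generator $\mathcal L=\beta\Delta+\langle\nabla f,\nabla\rangle$ is self-adjoint in $L^2(\sigma)$, and the last display says that $\mathcal L+\Phi\preceq\Lambda$. Let $\mathbb P_\sigma$ be the path law of the stationary diffusion generated by $\mathcal L$. By the Feynman–Kac formula,
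$$\mathbb E_{\mathbb P_\sigma}\exp\Big(\int_0^T\Phi(E_\tau)\,\mathrm d\tau\Big)=\big\langle1,\exp\big(T(\mathcal L+\Phi)\big)1\big\rangle_{L^2(\sigma)}\le\exp(T\Lambda).$$

Let $\mathbb Q$ be the path law of (5). The uniform initial law has divergence at most $(\max f-\min f)/\beta$ from $\sigma$. The two drifts differ by a bounded tangent process. Girsanov's theorem and data processing therefore give
$$\mathsf{KL}(\mathbb Q\,\|\,\mathbb P_\sigma)\le\frac{L(1+\log V)}\beta+\frac{T\varepsilon_f^2}{4\beta}.$$
By the Donsker–Varadhan inequality, $\mathbb E_{\mathbb Q}\int_0^T\Phi\,\mathrm d\tau\le\mathsf{KL}(\mathbb Q\|\mathbb P_\sigma)+T\Lambda$. Multiplying by $2\lambda/T$ proves the lemma. ∎

**Step 3: Random prompts control the curvature.** For all $j,l,j',l'$, we have $|\langle e_je_l^\top,P_{j'}P_{l'}\rangle|\le1$. Thus (15) and (16) give $Q\le2\sum_{i,i'}\|D_{ii'}\|_1^2$, with the entrywise $\ell_1$ norm. The array $D_{ii'}$ is a joint law minus the product of its marginals. By Pinsker's inequality,
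$$\mathbb E\,Q\le4\sum_{i,i'}I(X_i;X_{i'}\mid y_r,c).$$

Let $c_n$ be the prompt formed by the first $n$ sampled positions. The next position is uniform and independent, so
$$\sum_{i'}I(X_i;X_{i'}\mid y_r,c_n)=L\,\big[H(X_i\mid y_r,c_n)-H(X_i\mid y_r,c_{n+1})\big].$$
The average over $n\in\{0,\dots,K-1\}$ telescopes and is at most $L\log V/K\le\log V/\rho$. Summing over $i$ gives
$$\mathbb E\,Q\le4L\log V/\rho .$$

**Step 4: Conclusion.** By Lemma 2,
$$r^2(m_U-m_E)\ge2\big(I_r(U)-I_r(E)\big). \tag{17}$$
Since $m_E$ is nonincreasing,
$$r^2m_E(r)\le2\int_0^ru\,m_E(u)\,\mathrm du=2I_r(E)\le2L\log V .$$
Substituting these bounds and Step 3 into (14) yields
$$\mathcal A_UI_r(E)\ge2(d-1)\big(I_r(U)-I_r(E)\big)-4L\log V\,(1+r^4/\rho).$$

Let $f=\int I_r\,\nu(\mathrm dr)=H(X\mid c)-\mathcal C$. It takes values in $[0,L\log V]$. It is $C^2$, because Lemma 1 bounds the first two derivatives of $I_r$ by a constant times $r^2+r^4$. Integrating the last display gives
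$$\mathcal A_Uf(E)\ge2(d-1)\big(\mathcal C(E)-\mathcal C(U)\big)-4L\log V\,(1+\nu_4/\rho).$$

By Theorem 1, the intrinsic gradient of $f$ is $-\Pi g_{\mathsf{sg}}$, so $\mathcal R_f=\mathcal R$. Apply Lemma 3 with $\|U\|_{\mathrm{op}}^2\le V$ and take the infimum over $U$. This proves the first claim. At a local minimizer of $\mathcal C$, each $\Xi(\Xi f)$ is nonpositive, which proves the second. ∎

**Proof of Corollary 1.** For the one-hot table, decode each position by the softmax of $r_0y^{(i)}$. If $X_i=j$, the loss is
$$\log\sum_l\exp\big(r_0(y^{(i)}_l-y^{(i)}_j)\big)\le2\log\sum_l\exp\big(\tfrac{r_0}2(y^{(i)}_l-y^{(i)}_j)\big).$$
By Jensen's inequality, its mean is at most $2\log(1+V\exp(-r_0^2/4))\le2/d$. Hence $\mathcal C^\star\le2L/d$.

The prompt positions are independent of $(X,y_{r_0})$, and $\mathbb EN\le\rho L/2$. Therefore $H(X\mid y_{r_0})\le\mathcal C(E)+\frac12\rho L\log V$. Now apply Theorem 2 with $\nu_4=r_0^4$. ∎

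### A.4 Proof of Theorem 3 and Corollary 2

The bound in Step 3 above does not decay in $r$. Here all noise levels carry weight, so we bound the curvature by $F_{\mathsf{tok}}$ itself. Write
$$v_i=1-\|w_r^{(i)}\|^2,\qquad\Sigma_i=(C_{AA})_{ii},\qquad F_{\mathsf{tok}}^S=\int_0^S\sum_i\mathbb E\,v_i\,\mathrm dr .$$
Then $F_{\mathsf{tok}}^S$ increases to $F_{\mathsf{tok}}$ as $S\to\infty$.

**Step 1: Reduction to single positions.** The posterior is a tilt of $p$, so $C_{AA}\preceq\kappa\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_L)$. By (16), $\|\Gamma_{ii}\|_{\mathrm{op}}\le\|D_{ii}\|_1=2v_i$. Hence (15) gives
$$Q\le4\kappa\sum_iv_i\,\mathrm{Tr}\,\Sigma_i. \tag{18}$$

**Step 2: A stopping-time estimate.** We claim that, for each $i$ and $S$,
$$\int_0^Sr^2\,\mathbb E[v_i\,\mathrm{Tr}\,\Sigma_i]\,\mathrm dr\le(2+\log V)\int_0^S\mathbb E\,v_i\,\mathrm dr. \tag{19}$$

Couple all noise levels by observing $sx_\star+W'_s$, where $W'$ is an independent Brownian motion. At time $s=r^2$, the posterior has the same law as the posterior given $y_r$. Drop the index $i$, and write $w_s,v_s,\Sigma_s$ for the resulting processes. Discard tokens that have probability zero at position $i$.

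By the filtering equation, $w_s(j)$ is a continuous martingale. Its quadratic variation has rate
$$\big\|\mathrm{Cov}_s(\mathbb 1\{X_i=j\},x_\star)\big\|_{\mathrm F}^2\ge w_s(j)^2\,\Big\|e_j-\sum_lw_s(l)e_l\Big\|^2,$$
where the lower bound keeps only row $i$. By Itô's formula, the entropy $H(w_s)$ has drift at most $-\frac12\mathrm{Tr}\,\Sigma_s$. Entropy is nonnegative, so every stopping time $\vartheta$ satisfies
$$\mathbb E\Big[\mathbb 1\{\vartheta<\infty\}\int_\vartheta^\infty\mathrm{Tr}\,\Sigma_s\,\mathrm ds\Big]\le2\,\mathbb E\big[\mathbb 1\{\vartheta<\infty\}H(w_\vartheta)\big]. \tag{20}$$

We use two further facts. First, $v_s$ is a bounded nonnegative supermartingale, being a concave function of $w_s$. Second, Fano's inequality and $1-\max_jw_s(j)\le v_s$ give $H(w_s)\le v_s(1+\log(V/v_s))$.

Fix $u>0$ and $\lambda\in(0,1)$, and let $\vartheta$ be the first time $s\ge u^2$ at which $v_s\ge\lambda$. When $\vartheta$ is finite, $H(w_\vartheta)\le v_\vartheta(1+\log(V/\lambda))$. By (20) and optional stopping,
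$$\mathbb E\int_{u^2}^\infty\mathbb 1\{v_s\ge\lambda\}\,\mathrm{Tr}\,\Sigma_s\,\mathrm ds\le2\big(1+\log(V/\lambda)\big)\,\mathbb E\,v_{u^2}.$$
Integrate over $\lambda\in(0,1)$ and substitute $s=r^2$. This gives
$$\int_u^\infty r\,\mathbb E[v_{r^2}\mathrm{Tr}\,\Sigma_{r^2}]\,\mathrm dr\le(2+\log V)\,\mathbb E\,v_{u^2}.$$
Integrating over $u\in(0,S)$ proves (19). Together with (18), it yields
$$\int_0^Sr^2\,\mathbb E\,Q\,\mathrm dr\le\eta(d-1)F_{\mathsf{tok}}^S. \tag{21}$$

**Step 3: Truncation.** The function $F$ need not be differentiable where rows coincide. We therefore work with $F_S=\int_0^Sr^{-2}I_r\,\mathrm dr$. It is $C^2$ by Lemma 1, and by (2) it lies in $[0,L(1+\log V)]$.

By (9) and polarization of (13), row $j$ of the Euclidean gradient of $F_S$ is
$$\sum_l\int_0^S\gamma_{jl}(r)(e_j-e_l)\,\mathrm dr .$$
The joint density of $\{X_i=j\}$ and $y_r$ is the joint density of $\{X_i=j\}$ and the other rows, times the $\mathcal N(re_j,\mathrm{Id})$ density of row $i$. Integrating out row $i$ and applying Cauchy–Schwarz to the rest gives
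$$\gamma_{jl}(r)\le\sum_i\mathbb E\sqrt{w_r^{(i)}(j)\,w_r^{(i)}(l)}\le L\exp\big(-r^2\|e_j-e_l\|^2/8\big).$$
Hence $\int_0^\infty\gamma_{jl}\|e_j-e_l\|\,\mathrm dr\le L\sqrt{2\pi}$.

The gradients of $F_S$ are thus bounded uniformly in $S$ and $E$. By Theorem 1, they converge to $-g_{\mathsf{sg}}$ at every $E$. Dominated convergence gives $\mathcal R_{F_S}\to\mathcal R$.

**Step 4: Conclusion.** First let $U$ be the one-hot table. Then $m_U=\sum_i\mathbb Ev_i$, $\zeta_U=0$ and $\|U\|_{\mathrm{op}}=1$. By (14), (21) and $\int_0^Sm_E\le F$,
$$\mathcal A_UF_S\ge(d-1)\big[(1-\eta)F_{\mathsf{tok}}^S-F\big].$$
Apply Lemma 3 and let $S\to\infty$. Monotone convergence proves (8). In particular, $\mathbb EF_{\mathsf{tok}}(\widehat E)\le2(F^\star+\mathcal R)$.

For a general table $U$, the same two bounds give
$$\mathcal A_UF_S\ge(d-1)\int_0^Sm_U\,\mathrm dr-(d+1)F-\eta(d-1)F_{\mathsf{tok}}.$$
By (17), $\int_0^\infty m_U\,\mathrm dr\ge2F(U)-F(E)$. Apply Lemma 3, let $S\to\infty$, and divide by $2(d-1)$. We obtain
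$$F(U)\le\mathbb EF(\widehat E)+\frac{F^\star}{d-1}+\eta(F^\star+\mathcal R)+\frac{V\mathcal R}2 .$$
Since $1/(d-1)\le\eta\le V/2$, taking the supremum over $U$ proves (7). ∎

**Proof of Corollary 2.** Let $\bar\Phi$ be the standard normal tail function, so that $\int_0^\infty\bar\Phi=1/\sqrt{2\pi}$. Choose $j\neq l$ with $\|e_j-e_l\|=\delta(E)=\delta$. We have $v_i\ge\min\{w_r^{(i)}(j),w_r^{(i)}(l)\}$. By Jensen's inequality, revealing $X_{-i}$ can only lower the mean of this minimum. Therefore
$$\sum_i\mathbb Ev_i\ge2\chi\,\bar\Phi(r\delta/2).$$
Integrating over $r$ gives $F_{\mathsf{tok}}(E)\ge\chi/\delta$. The first claim follows from (8) and (2).

At level $r$, the rescaled state of the exact flow has the law of $y_r$. Rounding $y_r$ fails to return $X$ with probability at most $LV\bar\Phi(r\delta/2)$. This gives the second claim. ∎

### A.5 Proof of Proposition 1

Fix a direction $Z$ with $\|Z\|_{\mathrm F}=1$, and put $B=(Z_{X_i})_{i\le L}$, so that $\|B\|_{\mathrm F}^2\le L$. For either predictor $\mu$, Gaussian integration by parts gives
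$$\langle\nabla_{E_2}\ell_r,Z\rangle=r\,\mathbb E\big[\langle B,z\rangle\,\|x_\star-\mu(y_r,r,c)\|_{\mathrm F}^2\big].$$
The two squared errors differ by at most $4\sqrt L\,\|\mu_\theta-\mu_E\|_{\mathrm F}$, and $\mathbb E\langle B,z\rangle^2\le L$. Cauchy–Schwarz and integration against $\omega$ give the bound.

Now suppose $f_\theta\ge f_0>0$ in (1), and condition on $X_i=j$. Let $R_l$ be the ratio of the Gaussian kernels at $l$ and $j$. Then $w_\theta^{(i)}(l)\le\min\{1,R_l/f_0\}$, so
$$\mathbb E\,w_\theta^{(i)}(l)^2\le f_0^{-1/2}\,\mathbb E\sqrt{R_l}=f_0^{-1/2}\exp\big(-r^2\|e_j-e_l\|^2/8\big).$$
Since $\mu_\theta^{(i)}-e_j=\sum_lw_\theta^{(i)}(l)(e_l-e_j)$, the MSE of $\mu_\theta$ has a Gaussian tail in $r$. This MSE bounds $\mathbb E\|\mu_\theta-\mu_E\|_{\mathrm F}^2$, so the integral is finite. ∎

### A.6 Proof of Proposition 2

Let $U$ be the all-ones column, so that $m_U=0$ and $\|U\|_{\mathrm{op}}^2=V$. Since $Q\ge0$, (14) gives
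$$\mathcal A_U(-F_S)\ge(d-3)\int_0^Sm_E\,\mathrm dr .$$
By Theorem 1 and Step 3 of Appendix A.4, which does not use $\kappa$, the gradients of $-F_S$ converge boundedly to $-g_{\mathsf{full}}$. Lemma 3 therefore yields
$$\mathbb EF(\widehat E)\le\frac{d-1}{d-3}V\mathcal R\le3V\mathcal R .$$

Fix a table, and let $X'$ be an independent copy of $X$. Revealing the unordered pair $\{X,X'\}$ can only lower the optimal MSE. It leaves a uniform prior on two points at distance $\delta=\|x_\star-x_\star'\|_{\mathrm F}$. If $w$ is the posterior probability of one of them, the remaining MSE is
$$\delta^2\,\mathbb E[w(1-w)]\ge\tfrac12\delta^2\,\mathbb E\min\{w,1-w\}=\tfrac12\delta^2\,\bar\Phi(r\delta/2).$$
The integral of the right side over $r$ is $\delta/\sqrt{2\pi}$. Thus $\mathbb E\|x_\star-x_\star'\|_{\mathrm F}\le\sqrt{2\pi}\,F(E)$. The claim follows because $3\sqrt{2\pi}<8$. ∎

### A.7 Proof of Proposition 3

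The Gaussian capacity bound gives $I_r(E)\le\frac d2\log(1+r^2/d)$ for every $E\in\mathcal M$.

(a) The information $I_r$ depends on a table only through its Gram matrix. It is concave in that matrix by Lemma 2, and it is invariant under permutations of the tokens. Averaging the Gram matrix over permutations produces equidistant unit vectors and does not decrease $I_r$. Among equidistant configurations, $I_r$ increases with the common distance. Hence the centered regular simplex $U$ maximizes $I_r$ for all $r$ simultaneously.

Let $r_1^2=\frac12\log V$ and $r\le r_1$. For the one-hot table, $I_r=r^2/2-\mathsf{KL}(\mathrm{law}(y_r)\,\|\,\mathcal N(0,\mathrm{Id}))$. This divergence is at most the $\chi^2$ divergence, which equals $(\exp(r^2)-1)/V\le r^2/\sqrt V$. Thus
$$I_r(U)\ge\frac{r^2}2-\frac{r^2}{\sqrt V}.$$
Since $r^2\le d$, the capacity bound gives $I_r(E)\le r^2/2-r^4/(12d)$. Consequently,
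$$F^\star-F(E)\ge\int_0^{r_1}\Big(\frac{r^2}{12d}-\frac1{\sqrt V}\Big)\mathrm dr=r_1\Big(\frac{\log V}{72d}-\frac1{\sqrt V}\Big)\ge\frac{r_1\log V}{144\,d}.$$
By (2), $F^\star\le2r_1$, which proves (a).

(b) Integrating the capacity bound in (2) gives $F(E)\le\frac\pi2\sqrt d$. If $r^2\le d(V^{1/(2d)}-1)$, then $I_r(E)\le\frac14\log V$. By Fano's inequality and $V\ge16$, every decoder then errs with probability at least $1/2$. Hence $\mathbb Ev_1\ge1/2$ on this range of $r$, and
$$F_{\mathsf{tok}}(E)\ge\tfrac12\sqrt{d\,(V^{1/(2d)}-1)} .$$
Comparing the two bounds proves (b). ∎
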